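# Optimality conditions in set optimization using approximations and split normals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a necessary condition for local weak l-minimal solutions of constrained set-valued problems in Banach spaces, in which the multipliers of the objective add up to a normal to the optimal value. We assume that the ordering cones have nonempty interiors, that the optimal value is dominated by a compact subset, and that the objective is approximated uniformly along this subset. The data need not be continuous or convex, and the approximations need not be compact. The result corrects and strengthens the necessary conditions of Gadhi and Ichatouhane. Suppose further that the decision space is finite dimensional, the points of the subset are pairwise incomparable, and the approximations are compact and vary continuously. Then no stronger condition can be expressed through these data, even for Lipschitz problems.

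**Keywords:** approximations, set optimization, local weak l-minimal solutions, normal cones, multiplier rules

## 1. Introduction

Solutions of a set-valued optimization problem can be defined by comparing single image points or whole image sets; see Khan, Tammer and Zălinescu (2015). The second choice, the set criterion, rests on the relations of Kuroiwa, Tanaka and Ha (1997). Necessary conditions for it were obtained by Jahn (2015) through directional derivatives, by Amahroq and Oussarhan (2019) and Bouza et al. (2020) for Lipschitz mappings, and by Bouza, Quintana and Tammer (2021) for finitely many smooth selections. Discontinuous data can be handled by the approximations of Jourani and Thibault (1993), which Khanh and Tuan (2011, 2015) applied to set-valued problems under the vector criterion.

We study the problem

$$(P):\quad \min F(x)\quad\text{subject to}\quad G(x)\cap(-Z^+)\neq\emptyset,\ x\in S.$$

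Here $X,Y,Z$ are Banach spaces, $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$, and $S\subseteq X$ is closed. The closed convex cones $Y^+\subsetneq Y$ and $Z^+\subsetneq Z$ have nonempty interiors. The feasible set is denoted by $\Omega$.

Gadhi and Ichatouhane (2022, Theorem 2) consider a local weak l-minimal solution $\bar x$ with

$$F(\bar x)-F(\bar x)\subseteq Y\setminus(-\operatorname{int}Y^+),\qquad G(\bar x)-G(\bar x)\subseteq Z^+ .$$

For asymptotically p-compact approximations, they assert that each nonzero $v\in T(S,\bar x)$ admits operators $A,B$, which are limits or nonzero recession elements of the approximations, with

$$(Av,Bv)\notin-\operatorname{int}(Y^+\times Z^+).\tag{1}$$

Example 1 shows that this can fail at every such value $F(\bar x)$, unless $F(\bar x)-F(\bar x)\subseteq Y^+$. For a pointed cone, only singletons remain. The reason is that their approximations follow just one point of $F(\bar x)$.

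We instead approximate $F$ uniformly along a compact set $K\subseteq F(\bar x)$ that dominates $F(\bar x)$, and obtain the following results.

- For arbitrary approximations of this kind, the multipliers of the objective can be chosen so that their sum is a normal to $F(\bar x)+Y^+$ (Theorem 1). In general the normal has to be split among several operators.
- Under asymptotic p-compactness, this gives a strictly stronger conclusion than (1), without the two inclusions above (Theorem 2).
- Let the points of $K$ be pairwise incomparable and the approximations be compact and continuous along $K$. Then we obtain a multiplier rule (Theorem 3), which is the strongest possible when $X$ is finite dimensional (Theorem 4). Both statements extend to unbounded approximations of $F$ when $S-\bar x$ is a cone.

Among earlier results, the closest in form is the Fermat rule of Bouza et al. (2020), which already ties multipliers to normals of $F(\bar x)$. In the nonconvex case it uses limiting coderivatives of a Lipschitz mapping between Asplund spaces. It does not require compact values, so our results do not contain it. On the other hand, we need neither continuity nor the Asplund property, we allow a set-valued constraint, and we prove a converse. Example 2 gives a Lipschitz problem that our condition settles and the coderivative rule does not.

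Section 2 collects the definitions. The necessary conditions are proved in Section 3 and their sharpness in Section 4. Section 5 treats sufficiency, and Section 6 concludes.

## 2. Preliminaries

We write $L(X,Y)$ for the space of continuous linear operators, $A^*$ for the adjoint of $A$, and $\overline{\mathbb B}_Y$ for the closed unit ball. The contingent cone is $T(S,\bar x)$, the negative polar of $C$ is $C^\circ$, and $(Y^+)^*=-(Y^+)^\circ$. The relation $w\le w'$ means $w'-w\in Y^+$.

Fix $e\in Y$ with $e+\overline{\mathbb B}_Y\subseteq Y^+$. Then $\|\lambda\|\le\langle\lambda,e\rangle$ for $\lambda\in(Y^+)^*$, and

$$\Lambda=\{\lambda\in(Y^+)^*:\langle\lambda,e\rangle=1\}$$

is nonempty and weak\* compact. The function of Gerth and Weidner (1990),

$$\psi(w)=\max_{\lambda\in\Lambda}\langle\lambda,w\rangle=\min\{r\in\mathbb R:w\le re\},$$

is sublinear and 1-Lipschitz. It satisfies $\psi(w+re)=\psi(w)+r$, and $\psi(w)<0$ exactly when $w\in-\operatorname{int}Y^+$. We define $e_Z,\Lambda_Z,\psi_Z$ in the same way for $Z^+$.

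**Definition 1** *A point $\bar x\in\Omega$ is a local weak l-minimal solution of $(P)$ if $F(\bar x)\not\subseteq F(x)+\operatorname{int}Y^+$ for all $x\in\Omega\setminus\{\bar x\}$ near $\bar x$.*

**Definition 2** *A front of $F(\bar x)$ is a nonempty compact set $K\subseteq F(\bar x)$ with $F(\bar x)\subseteq K+Y^+$. A compact set $K$ is reduced if $k,y\in K$ and $k\le y$ imply $k=y$.*

A nonempty compact value is a front of itself. If, moreover, $Y^+$ is pointed and the minimal points form a closed set, they form a reduced front. For reduced $K$ and $k_j,y_j\in K$, compactness gives

$$\limsup_j\psi(k_j-y_j)\le0\quad\Longrightarrow\quad\|k_j-y_j\|\to0.\tag{2}$$

For $y\in K$ and $\eta>0$, put $K_\eta(y)=\{k\in K:\psi(k-y)<\eta\}$.

The next notion is a uniform, one-sided version of that of Khanh and Tuan (2011).

**Definition 3** *Let $K$ be a front of $F(\bar x)$ and $\bar z\in G(\bar x)\cap(-Z^+)$. Nonempty sets $A_F(\bar x,k)\subseteq L(X,Y)$, $k\in K$, and $A_G(\bar x)\subseteq L(X,Z)$ are approximations along $(K,\bar z)$ if for each $\varepsilon>0$ there is $\delta>0$ such that*

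$$(F(x)+Y^+)\cap\big(k+A_F(\bar x,k)h+\varepsilon\|h\|\overline{\mathbb B}_Y\big)\ne\emptyset,\tag{3}$$

$$(G(x)+Z^+)\cap\big(\bar z+A_G(\bar x)h+\varepsilon\|h\|\overline{\mathbb B}_Z\big)\ne\emptyset\tag{4}$$

*for all $k\in K$ and all $x=\bar x+h\in S$ with $\|h\|<\delta$. We put $A_F(\bar x)=\bigcup_{k\in K}A_F(\bar x,k)$.*

Such approximations exist whenever $F$ and $G$ have nonempty values on $S$ near $\bar x$, since the whole operator spaces qualify. If $F(x)=\{f(x,k):k\in K\}$, where $f(\bar x,k)=k$ and $f(\cdot,k)$ is differentiable at $\bar x$ uniformly in $k$, one can take $A_F(\bar x,k)=\{\nabla_xf(\bar x,k)\}$.

**Definition 4** *A functional $n\in\Lambda$ is an order normal at $y\in K$ if for each $\varepsilon>0$ there is $\delta>0$ such that*

$$\langle n,k-y\rangle\ge-\varepsilon r\quad\text{whenever }0<r<\delta,\ k\in K,\ k\le y+re.$$

*The set of order normals at $y$ is denoted by $\widehat{\mathcal N}(y)$.*

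Since $n$ is monotone, the definition is unchanged if $k$ runs through $F(\bar x)+Y^+$. As $\|w-y\|\le r$ implies $w\le y+re$, the functional $-n$ is a Fréchet normal to $F(\bar x)+Y^+$ at $y$. Every $n\in\Lambda$ that attains its minimum over $K$ at $y$ is an order normal. If $F(\bar x)+Y^+$ is convex, there are no others.

**Definition 5** (Khanh and Tuan, 2011) *A set $\mathcal C$ of operators is asymptotically p-compact if*

- *every bounded sequence in $\mathcal C$ has a pointwise convergent subsequence, and*
- *whenever $A_j\in\mathcal C$ and $\|A_j\|\to\infty$, a subsequence of $A_j/\|A_j\|$ converges pointwise to a nonzero operator.*

We denote by $p\text{-cl}\,\mathcal C$ the set of pointwise limits of sequences in $\mathcal C$. The set of pointwise limits of sequences $t_jA_j$, with $A_j\in\mathcal C$ and $t_j\to0^+$, is $p\text{-}\mathcal C_\infty$.

In place of (3), Gadhi and Ichatouhane (2022) only ask that $F(x)-F(\bar x)$ meet $A_F(\bar x)h$ up to an error $o(\|h\|)$. The following example shows that this is not enough.

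**Example 1** Let $M\subseteq Y$ satisfy $M-M\subseteq Y\setminus(-\operatorname{int}Y^+)$ and contain points $y_1,y_2$ with $y_1-y_2\notin Y^+$. For instance, take $M=\{(1,-1),(0,0)\}$ with $Y^+=\mathbb R^2_+$. Let $X=S=Z=\mathbb R$, $Z^+=\mathbb R_+$, and

$$F(x)=M\cup\{y_2-xe\},\qquad G(x)=\{-x\}.$$

For small $x$ we have $y_1\notin F(x)+\operatorname{int}Y^+$, so $0$ is a local weak l-minimal solution. The sets $\{-e\}$ and $\{-1\}$ are approximations in the weaker sense. For $v=1$, the conclusions of Theorems 1 and 2 of Gadhi and Ichatouhane (2022) both fail.

**Remark 1** In the remaining case of their Theorem 2, we have $F(\bar x)-F(\bar x)\subseteq Y^+$ and $G(\bar x)-G(\bar x)\subseteq Z^+$. Then any singleton $K\subseteq F(\bar x)$ is a front. Their approximations satisfy (3) and (4), provided $F$ and $G$ have nonempty values on $S$ near $\bar x$, which their proof also uses.

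## 3. Necessary optimality conditions

The following lemma produces the normals. Its auxiliary time variable is borrowed from the proof of the mean value inequality of Clarke and Ledyaev (1994). The exponential smoothing of a maximum is classical (Bertsekas, 1982).

**Lemma 1** *Let $K\subseteq Y$ be compact, $y\in K$, $\ell_1,\dots,\ell_N\in\Lambda$ and $\beta_1,\dots,\beta_N\in\mathbb R$. Put*

$$m(s,k)=\max_i\big(\langle\ell_i,k-y\rangle+s\beta_i\big),$$

*and suppose that $m(1,k)>0$ for all $k\in K$. Then, for every $\rho>0$, there are $s_0\in[0,1)$, $k_0\in K$ and $\alpha_i>0$ with $\sum_i\alpha_i=1$ such that*

$$m(s_0,k_0)<\rho,\qquad\sum_i\alpha_i\beta_i\ge0,\qquad\sum_i\alpha_i\ell_i\in\widehat{\mathcal N}(k_0).$$

**Proof** Choose $\kappa>0$ with $(\ln N)/\kappa<\min\{\rho,\min_Km(1,\cdot)\}$. Let $(s_0,k_0)$ minimize

$$\Phi(s,k)=\sum_i\exp\big(\kappa\langle\ell_i,k-y\rangle+\kappa s\beta_i\big)$$

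over $[0,1]\times K$. Since

$$\exp(\kappa\, m(s_0,k_0))\le\Phi(s_0,k_0)\le\Phi(0,y)=N,$$

we have $m(s_0,k_0)<\rho$ and $s_0<1$. Let $\alpha_i$ be the $i$-th term of $\Phi(s_0,k_0)$ divided by $\Phi(s_0,k_0)$. The right derivative of $\Phi(\cdot,k_0)$ at $s_0$ is nonnegative, so $\sum_i\alpha_i\beta_i\ge0$.

Put $n=\sum_i\alpha_i\ell_i\in\Lambda$. Let $r>0$ and $k\in K$ with $k\le k_0+re$, and set $a_i=\kappa\langle\ell_i,k-k_0\rangle$. Then $a_i\le\kappa r$. From $\Phi(s_0,k)\ge\Phi(s_0,k_0)$ we get

$$\sum_i\alpha_i(\exp a_i-1)\ge0.\tag{5}$$

Hence $\alpha_i(1-\exp a_i)\le\exp(\kappa r)-1$ for each $i$. So there is a constant $C$, independent of $k$ and $r$, with $|a_i|\le Cr\le1$ for small $r$. Using $\exp a-1\le a+a^2$ for $|a|\le1$ in (5), we obtain

$$\kappa\langle n,k-k_0\rangle=\sum_i\alpha_ia_i\ge-C^2r^2 .$$

Thus $n\in\widehat{\mathcal N}(k_0)$. ■

Our main theorem imposes nothing on the approximations beyond Definition 3.

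**Theorem 1** *Let $\bar x$ be a local weak l-minimal solution of $(P)$, let $K$ be a front of $F(\bar x)$, and let $A_F(\bar x,\cdot)$, $A_G(\bar x)$ be approximations along $(K,\bar z)$. For every $\eta>0$ there is $\delta>0$ such that each $\bar x+h\in S$ with $0<\|h\|<\delta$ has one of the following properties.*

*(i) There are $y\in K$, points $k_0,\dots,k_N\in K_\eta(y)$, and, for $1\le i\le N$, operators $A_i\in A_F(\bar x,k_i)$ and multipliers $\lambda_i\in(Y^+)^*$ such that*

$$\sum_{i=1}^N\lambda_i\in\widehat{\mathcal N}(k_0),\qquad\sum_{i=1}^N\langle\lambda_i,A_ih\rangle\ge-\eta\|h\|.\tag{6}$$

*(ii) There are $B\in A_G(\bar x)$ and $\mu\in\Lambda_Z$ with $\langle\mu,\bar z+Bh\rangle\ge-\eta\|h\|$.*

*If $Y$ is finite dimensional, one can take $N\le\dim Y$.*

**Proof** Cover $K$ by finitely many open balls of radius $\eta$ with centers in $K$, and pick one operator from the approximation at each center. Let $L>0$ bound their norms. Then for every $y\in K$ there are $k\in K_\eta(y)$ and $A^y\in A_F(\bar x,k)$ with $\|A^y\|\le L$.

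Choose $\delta<\eta/(2L)$ so that (3) and (4) hold with $\varepsilon=\eta/2$, and so that Definition 1 applies within distance $\delta$ of $\bar x$. Let $x=\bar x+h\in S$ with $0<\|h\|<\delta$.

Suppose first that $x\notin\Omega$. Then $G(x)+Z^+$ does not meet $-Z^+$. By (4), there are $B\in A_G(\bar x)$ and $b$ with $\|b\|\le\eta\|h\|/2$ and $\psi_Z(\bar z+Bh+b)>0$. This gives (ii).

Suppose now that $x\in\Omega$. Since $F(\bar x)\subseteq K+Y^+$, there is $y\in K$ with $y\notin F(x)+\operatorname{int}Y^+$. Equivalently,

$$\psi(w-y)\ge0\quad\text{for all }w\in F(x)+Y^+.\tag{7}$$

We select finitely many pairs $(\ell,A)$ of two kinds.

- On the compact set $K\setminus K_\eta(y)$ we have $\psi(\cdot-y)\ge\eta$. This set is therefore covered by finitely many open half-spaces $\{w:\langle\ell,w-y\rangle>3\eta/4\}$ with $\ell\in\Lambda$. Pair each such $\ell$ with $A^y$.
- The points of $K$ outside these half-spaces form a compact set $K'\subseteq K_\eta(y)$. For $k\in K'$, (3) and (7) give $A\in A_F(\bar x,k)$ and $\ell\in\Lambda$ such that $k$ lies in the open half-space
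$$\{w:\langle\ell,w-y+Ah\rangle+\eta\|h\|>0\}.$$
Keep finitely many pairs whose half-spaces cover $K'$.

List all the pairs as $(\ell_i,A_i)$, $1\le i\le N$. Each $A_i$ belongs to $A_F(\bar x,k_i)$ for some $k_i\in K_\eta(y)$. Put $\beta_i=\langle\ell_i,A_ih\rangle+\eta\|h\|$. For pairs of the first kind, $\beta_i>-\eta/2$. Hence the function $m$ of Lemma 1 satisfies

$$m(1,\cdot)>0\ \text{ on }K,\qquad m>\eta/4\ \text{ on }[0,1]\times(K\setminus K_\eta(y)).$$

Apply Lemma 1 with $\rho=\eta/4$. Then $k_0\in K_\eta(y)$, and the multipliers $\lambda_i=\alpha_i\ell_i$ satisfy (6).

Finally, let $Y$ be finite dimensional and $n=\sum_i\lambda_i$. The linear function $\sum_i\alpha_i\beta_i$ attains its maximum over the polytope $\{\alpha\ge0:\sum_i\alpha_i\ell_i=n\}$ at a vertex. A vertex has at most $\dim Y$ nonzero coordinates. ■

To compare with (1), we pass to the limit. For $y\in K$, consider all sequences $k_j\in K$ with $\limsup_j\psi(k_j-y)\le0$. When $K$ is reduced, these are the sequences converging to $y$. Let $\mathcal N(y)\subseteq\Lambda$ be the set of weak\* cluster points of sequences $n_j\in\widehat{\mathcal N}(k_j)$. Let $\mathcal A(y)$ be the set of pointwise limits of sequences $A_j\in A_F(\bar x,k_j)$.

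**Theorem 2** *In the setting of Theorem 1, let $A_F(\bar x)$ and $A_G(\bar x)$ be asymptotically p-compact. Then each $v\in T(S,\bar x)\setminus\{0\}$ has one of the following properties.*

*(a) There are $y\in K$ and $n\in\mathcal N(y)$ such that $\langle n,u\rangle\ge0$ for every upper bound $u$ of the set $\mathcal A(y)v$.*

*(b) There are $B\in p\text{-cl}\,A_G(\bar x)$ and $\mu\in\Lambda_Z$ with $\langle\mu,\bar z\rangle=0$ and $\langle\mu,Bv\rangle\ge0$.*

*(c) $Av\notin-\operatorname{int}Y^+$ for some nonzero $A\in p\text{-}A_F(\bar x)_\infty$, or $Bv\notin-\operatorname{int}Z^+$ for some nonzero $B\in p\text{-}A_G(\bar x)_\infty$.*

**Proof** We may assume that $\|v\|=1$ and that (c) fails. Choose $\eta_j\to0^+$, $t_j\to0^+$ and unit vectors $v_j\to v$ such that $\bar x+t_jv_j\in S$ and Theorem 1 applies to $h=t_jv_j$ with $\eta=\eta_j$. Along a subsequence, the same alternative holds for all $j$.

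*Case 1: (ii) holds, with $B_j$ and $\mu_j$.* Since $\langle\mu_j,\bar z\rangle\le0$, we have

$$\langle\mu_j,B_jv_j\rangle\ge-\eta_j,\qquad|\langle\mu_j,\bar z\rangle|\le t_j(\|B_j\|+\eta_j).\tag{8}$$

If $\|B_j\|\to\infty$ along a subsequence, a nonzero pointwise limit $B$ of $B_j/\|B_j\|$ satisfies $\psi_Z(Bv)\ge0$, which is (c). So $(B_j)$ is bounded, and we may assume that $B_j\to B$ pointwise. Then $B_jv_j\to Bv$ in norm. By (8), any weak\* cluster point $\mu$ of $(\mu_j)$ satisfies (b).

*Case 2: (i) holds, with $y_j,k_{ij},A_{ij},\lambda_{ij}$.* We may assume that $y_j\to y\in K$. Then

$$\max_i\psi(k_{ij}-y)<\eta_j+\|y_j-y\|\to0,$$

so $n_j=\sum_i\lambda_{ij}$ has a weak\* cluster point $n\in\mathcal N(y)$. Let $u$ be an upper bound of $\mathcal A(y)v$ and let $\gamma>0$. We claim that, for large $j$,

$$A_{ij}v_j\le u+\gamma e\quad\text{for all }i.\tag{9}$$

Otherwise, along a subsequence, one of the operators $A_{ij}$, say $A_j$, satisfies $\psi(A_jv_j-u)>\gamma$. If $(A_j)$ has a bounded subsequence, a pointwise limit $A\in\mathcal A(y)$ satisfies $\psi(Av-u)\ge\gamma$, contrary to $Av\le u$. If $\|A_j\|\to\infty$, dividing by $\|A_j\|$ and passing to a limit gives (c). This proves the claim.

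By (6) and (9), $\langle n_j,u\rangle+\gamma\ge-\eta_j$ for large $j$. Hence $\langle n,u\rangle\ge-\gamma$ for every $\gamma>0$, and (a) holds. ■

**Remark 2** Theorem 2 implies (1). Indeed, suppose that (1) fails for all limits and nonzero recession elements $A,B$. Then (b) and (c) fail. Moreover, $c=\sup\{\psi(Av):A\in A_F(\bar x)\}$ is negative, since otherwise a maximizing sequence would yield a limit or a nonzero recession element with $\psi(Av)\ge0$. So $u=ce$ is an upper bound of every $\mathcal A(y)v$, and (a) fails too. By Remark 1, Theorem 2 contains the valid part of Theorem 2 of Gadhi and Ichatouhane (2022).

For $Y^+=\mathbb R^m_+$ and bounded approximations, (c) is impossible and the inequality in (a) reads

$$\sum_{l=1}^mn_l\sup_{A\in\mathcal A(y)}(Av)_l\ge0.$$

The limits in Theorem 2 can be avoided under the following hypothesis.

**(H)** *$K$ is reduced, and $k\mapsto A_F(\bar x,k)$ is continuous on $K$ for the Hausdorff distance.*

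Using finite sums, define two subsets of $X^*$:

$$\mathcal M_F=\Big\{\sum_iA_i^*\lambda_i:\ y\in K,\ A_i\in A_F(\bar x,y),\ \lambda_i\in(Y^+)^*,\ \sum_i\lambda_i\in\widehat{\mathcal N}(y)\Big\},$$

$$\mathcal M_G=\{B^*\mu:\ B\in A_G(\bar x),\ \mu\in\Lambda_Z,\ \langle\mu,\bar z\rangle=0\}.$$

We call $y$ a base point of the corresponding element of $\mathcal M_F$. The set $\mathcal M_F$ is nonempty, because each $n\in\Lambda$ attains its minimum on $K$. From now on, compactness of sets of operators refers to the norm.

**Theorem 3** *In the setting of Theorem 1, assume (H) and one of the following.*

*(α) The sets $A_F(\bar x,k)$ are bounded and $A_G(\bar x)$ is compact.*

*(β) $S-\bar x$ is a cone, and either $A_G(\bar x)$ is compact or $\bar z=0$.*

*Then*

$$\sup\{\langle p,v\rangle:p\in\mathcal M_F\cup\mathcal M_G\}\ge0\quad\text{for all }v\in T(S,\bar x).\tag{10}$$

*Consequently, for every closed convex cone $T\subseteq T(S,\bar x)$,*

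$$0\in\text{weak}^*\text{-cl}\,\big(\operatorname{conv}(\mathcal M_F\cup\mathcal M_G)+T^\circ\big).\tag{11}$$

**Proof** Let $v\in T(S,\bar x)$ be a unit vector, and choose $\eta_j,t_j,v_j$ as in the proof of Theorem 2. In case (β) we have $T(S,\bar x)=S-\bar x$, and we take $v_j=v$.

- Suppose that (i) holds for all $j$. By (2), $\max_i\|k_{ij}-k_{0j}\|\to0$. By uniform continuity, there are $A'_{ij}\in A_F(\bar x,k_{0j})$ with $\max_i\|A'_{ij}-A_{ij}\|\to0$. Put $p_j=\sum_i(A'_{ij})^*\lambda_{ij}\in\mathcal M_F$. Since $\sum_i\|\lambda_{ij}\|\le1$, (6) gives $\liminf_j\langle p_j,v_j\rangle\ge0$. In case (α) the set $\mathcal M_F$ is bounded, so in both cases $v_j$ can be replaced by $v$.
- Suppose that (ii) holds for all $j$, so that (8) is valid. If $A_G(\bar x)$ is compact, passing to the limit gives $p\in\mathcal M_G$ with $\langle p,v\rangle\ge0$. Otherwise $\bar z=0$ and $v_j=v$, so $B_j^*\mu_j\in\mathcal M_G$ and $\langle B_j^*\mu_j,v\rangle\ge-\eta_j$.

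This proves (10). If (11) failed, separation would give $v\in X$ and $c<0$ with $\langle p+\xi,v\rangle\le c$ for all $p\in\mathcal M_F\cup\mathcal M_G$ and $\xi\in T^\circ$. Then $v\in T$ by the bipolar theorem, contradicting (10). ■

In the next three examples, $X=\mathbb R$, $Y^+=\mathbb R^2_+$, $e=(1,1)$ and $\bar x=0$. The constraint is inactive: $G\equiv\{-1\}$, $Z^+=\mathbb R_+$ and $A_G(0)=\{0\}$, so $\mathcal M_G=\emptyset$.

**Example 2** Let $S=\mathbb R$, $k_s=(s,-s)$, $d_s=(2s-1,-2s-1)$, and

$$F(x)=\{k_s+\phi(x)d_s:|s|\le1\}.$$

Here $\phi(0)=0$ and $\phi'(0)=1$, while $\phi$ may be discontinuous at all other points. Take $K=F(0)$ and $A_F(0,k_s)=\{d_s\}$.

The order normals $n=(\alpha,1-\alpha)$ at $k_s$ have $\alpha=1/2$ for $|s|<1$, $\alpha\le1/2$ for $s=1$, and $\alpha\ge1/2$ for $s=-1$. Hence

$$\langle n,d_s\rangle=2s(2\alpha-1)-1\le-1 .$$

Either Theorem 2 or Theorem 3, with $v=1$, shows that $0$ is not a solution. A test without normals is inconclusive for these approximations, since $d_1v\notin-\operatorname{int}\mathbb R^2_+$ for every $v$.

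For $\phi(x)=x+x^2\sin(1/x)$, the mapping $F$ is locally Lipschitz. Near the origin its graph is the surface $w_1+w_2=-2\phi(x)$, and $\phi'(1/(2\pi j))=0$ for all $j\in\mathbb N$. So the limiting coderivative satisfies $0\in D^*F(0,k_0)(n)$ for the normal $n=(1/2,1/2)$, and the coderivative Fermat rule is inconclusive as well.

**Example 3** The splitting of the normal cannot be avoided. With the same $k_s,d_s,K$ and with $S=\mathbb R_+$, consider the Lipschitz mapping

$$F(x)=\{k_s+xd_1:0\le s\le1\}\cup\{k_s+xd_{-1}:-1\le s\le0\}.$$

For $x\ge0$, each point of $F(x)$ has a nonnegative coordinate. Thus $(0,0)\notin F(x)+\operatorname{int}\mathbb R^2_+$, and $0$ is a solution. The approximations

$$A_F(0,k_s)=\{d_r:|r|\le1,\ |r-2s|\le1\}$$

are convex and compact, and they satisfy (H). Yet $\langle n,A\rangle\le-1$ whenever $y\in K$, $n\in\widehat{\mathcal N}(y)$ and $A\in A_F(0,y)$. Condition (10) holds only because the normal at $k_0$ can be split:

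$$\langle(1/2,0),d_1\rangle+\langle(0,1/2),d_{-1}\rangle=1.$$

**Example 4** There is a gain for singleton values too. Let $S=\mathbb R_+$, $F(x)=\{(-x,-\sqrt x)\}$ on $S$, and $A_F(0)=\{(-1,-a):a\ge1\}$. The recession element $(0,-1)$ makes the tests of Gadhi and Ichatouhane (2022) inconclusive. But $\mathcal M_F=(-\infty,-1]$, so case (β) of Theorem 3 shows that $0$ is not a solution.

## 4. Sharpness of the necessary conditions

The following theorem is a converse of Theorem 3.

**Theorem 4** *Let $X$ be finite dimensional, $\bar x\in S$, $\bar z\in-Z^+$, and let $K\subseteq Y$ be nonempty and compact. Let nonempty sets of operators $A_F(\bar x,k)$, $k\in K$, and $A_G(\bar x)$ satisfy (H) and (10). Then there are mappings $F,G$ such that*

- *$F(\bar x)=K$ and $G(\bar x)=\{\bar z\}$,*
- *the given sets are approximations along $(K,\bar z)$, and*
- *$\bar x$ is a local weak l-minimal solution of $(P)$.*

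*If the given sets are compact, $F$ and $G$ can be taken Lipschitz with compact values.*

**Proof** Let $\bar x=0$, and write $\mathcal A_k=A_F(0,k)$ and $\mathcal B=A_G(0)$. By (H) and compactness of $K$, there is $L>0$ such that every $\mathcal A_k$ contains an operator of norm at most $L$. For $y\in K$, put

$$f_y(x)=\inf_{k\in K}\sup_{A\in\mathcal A_k}\psi(k+Ax-y),\qquad g(x)=\sup_{B\in\mathcal B}\psi_Z(\bar z+Bx).$$

Clearly $g(x)\ge\langle p,x\rangle$ for all $p\in\mathcal M_G$.

*Step 1.* Let $p=\sum_iA_i^*\lambda_i\in\mathcal M_F$ have base point $y$, and put $n=\sum_i\lambda_i$. We show that

$$\liminf_{x\to0}\frac{f_y(x)-\langle p,x\rangle}{\|x\|}\ge0.\tag{12}$$

Otherwise there are $\gamma>0$, $k_j\in K$ and $x_j$ with $t_j=\|x_j\|\to0^+$ such that

$$\psi(k_j+Ax_j-y)\le\langle p,x_j\rangle-\gamma t_j\quad\text{for all }A\in\mathcal A_{k_j}.\tag{13}$$

Taking $\|A\|\le L$ gives $k_j\le y+(L+\|p\|)t_je$. Hence $k_j\to y$ by (2), and $\langle n,k_j-y\rangle\ge-o(t_j)$ by Definition 4.

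By (H), there are $A_{ij}\in\mathcal A_{k_j}$ with $A_{ij}\to A_i$. We have $\langle\lambda_i,w\rangle\le\langle\lambda_i,e\rangle\psi(w)$ for all $w$, and $\sum_i\langle\lambda_i,e\rangle=1$. So (13) yields

$$\langle n,k_j-y\rangle+\sum_i\langle\lambda_i,A_{ij}x_j\rangle\le\langle p,x_j\rangle-\gamma t_j .$$

The left side is at least $\langle p,x_j\rangle-o(t_j)$, a contradiction.

*Step 2.* Choose a countable dense subset of $\mathcal M_F$ and a base point for each of its elements. List the distinct base points as a finite or infinite sequence $y_1,y_2,\dots$. For arbitrary numbers $s_i>0$, put

$$f(x)=\sup\{f_{y_i}(x):\ i\text{ such that }\|x\|\le s_i\},$$

with $\sup\emptyset=-\infty$.

Let $x_j\in S\setminus\{0\}$ tend to $0$. Along a subsequence, $x_j/\|x_j\|\to v\in T(S,0)$. Given $\gamma>0$, (10) provides $p$, in $\mathcal M_G$ or in the dense subset, with $\langle p,v\rangle>-\gamma$. By (12), or by $g\ge p$, we get $\max\{f(x_j),g(x_j)\}>-\gamma\|x_j\|$ for large $j$. Therefore

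$$\liminf_{x\to0,\ x\in S}\frac{\max\{f(x),g(x)\}}{\|x\|}\ge0.$$

So there is a bounded nondecreasing function $\varepsilon:(0,\infty)\to(0,\infty)$ with $\varepsilon(0^+)=0$ such that this quotient exceeds $-\varepsilon(\|x\|)$ for small nonzero $x\in S$. The function

$$\omega(x)=\int_0^{2\|x\|}\varepsilon(s)\,ds$$

is Lipschitz, is $o(\|x\|)$, and is at least $\varepsilon(\|x\|)\|x\|$. Thus, for small $x\in S\setminus\{0\}$,

$$g(x)+\omega(x)>0,\quad\text{or}\quad f_{y_i}(x)+\omega(x)>0\ \text{ for some }i\text{ with }\|x\|\le s_i.\tag{14}$$

*Step 3.* In the first case of (14), choose $B_x\in\mathcal B$ with $\psi_Z(\bar z+B_xx)+\omega(x)>0$. In the second case, fix such an index $i$ and choose, for every $k\in K$, an operator $A_{k,x}\in\mathcal A_k$ with $\psi(k+A_{k,x}x-y_i)+\omega(x)>0$. Choose all remaining $A_{k,x}\in\mathcal A_k$ and $B_x\in\mathcal B$ arbitrarily, and put

$$F(x)=\{k+A_{k,x}x+\omega(x)e:k\in K\},\qquad G(x)=\{\bar z+B_xx+\omega(x)e_Z\}.$$

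These mappings have the required values at $0$ and satisfy (3) and (4). Each small $x\in S\setminus\{0\}$ is either infeasible or satisfies $y_i\notin F(x)+Y^+$ for some $i$. So $0$ is a solution.

*Step 4.* Now let the given sets be compact. Then $\Gamma=\{(k,A):k\in K,\ A\in\mathcal A_k\}$ is compact, and we may assume that $L$ bounds all the operators. Each $f_y$ is $L$-Lipschitz. Since $K$ is reduced, $\psi(k-y)>0$ for distinct $k,y\in K$. In particular, $f_y(0)=0$. By compactness, the numbers $s_i$ of Step 2 can be chosen so that

$$\max\{\psi(k-y_i),\psi(k-y_l)\}\ge4Ls_i\quad\text{for all }k\in K,\ l<i.\tag{15}$$

Writing $a_+=\max\{a,0\}$, define

$$r_i(k,A,x)=f_{y_i}(x)-\psi(k+Ax-y_i)-4L(\|x\|-s_i)_+,\qquad r=\sup_i\,(r_i)_+ .$$

For every $A\in\mathcal A_k$,

$$r_i(k,A,x)\le2L\|x\|-\psi(k-y_i)-4L(\|x\|-s_i)_+ .\tag{16}$$

Hence $0\le r\le2L\|x\|$. Moreover, $r$ is $6L$-Lipschitz in $x$ and, for fixed $x$, Lipschitz in $(k,A)$. So the mappings

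$$F(x)=\{k+Ax+(r(k,A,x)+\omega(x))e:(k,A)\in\Gamma\},$$

$$G(x)=\{\bar z+Bx+(g(x)-\psi_Z(\bar z+Bx)+\omega(x))e_Z:B\in\mathcal B\}$$

are Lipschitz with compact values, and $F(0)=K$, $G(0)=\{\bar z\}$.

To verify (3), fix $k$ and $x$. If the right side of (16) is positive, then $\|x\|<2s_i$ and $\psi(k-y_i)<2L\|x\|$. By (15), this happens for at most one index $i$. If there is such an index, let $A\in\mathcal A_k$ maximize $\psi(k+Ax-y_i)$, so that $r_i(k,A,x)\le0$. Otherwise take any $A\in\mathcal A_k$. In both cases $r(k,A,x)=0$, which gives (3). An operator $B$ attaining $g(x)$ gives (4).

Finally, $\psi_Z=g(x)+\omega(x)$ on $G(x)$. If $\|x\|\le s_i$, then $\psi(w-y_i)\ge f_{y_i}(x)+\omega(x)$ for all $w\in F(x)$. By (14), $0$ is again a solution. ■

Theorems 3 and 4 together give the following characterization.

**Corollary 1** *Let $X$ be finite dimensional, and let $S,\bar x,K,\bar z$ and the sets of operators satisfy (H) and either (α) or (β). Then (10) holds if and only if $\bar x$ is a local weak l-minimal solution of some problem $(P)$ having $K$ as a front and these sets as approximations along $(K,\bar z)$.*

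Under these assumptions, every valid necessary condition that involves only the listed data is therefore a consequence of (10). For compact approximations, the same is true of conditions that are valid only for Lipschitz problems with compact values.

## 5. Sufficient optimality conditions

Order normals also give a sufficient condition. Let $K$ be a front of $F(\bar x)$ and $\bar z\in G(\bar x)\cap(-Z^+)$. We call nonempty sets $A^s_F(\bar x,k)$, $k\in K$, and $A^s_G(\bar x)$ *strong approximations along $(K,\bar z)$* if, for each $\varepsilon>0$ and all $x=\bar x+h\in S$ sufficiently near $\bar x$,

$$F(x)\subseteq\bigcup_{k\in K}\big(k+A^s_F(\bar x,k)h\big)+\varepsilon\|h\|\overline{\mathbb B}_Y+Y^+,$$

$$G(x)\subseteq\bar z+A^s_G(\bar x)h+\varepsilon\|h\|\overline{\mathbb B}_Z+Z^+ .$$

**Theorem 5** *Let $X$ be finite dimensional, $\bar x\in\Omega$, and let $K$ be a reduced front of $F(\bar x)$. Consider strong approximations along $(K,\bar z)$ such that $A^s_G(\bar x)$ and the graph of $A^s_F(\bar x,\cdot)$ are compact. Suppose that each $v\in T(S,\bar x)\setminus\{0\}$ satisfies one of the following.*

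- *$A^s_G(\bar x)v$ does not meet $-T(Z^+,-\bar z)$.*
- *There is $y\in K$ such that every $A\in A^s_F(\bar x,y)$ admits $n\in\widehat{\mathcal N}(y)$ with $\langle n,Av\rangle>0$.*

*Then $\bar x$ is a local weak l-minimal solution of $(P)$.*

**Proof** Suppose not. Then there are $t_j\to0^+$ and unit vectors $v_j\to v\in T(S,\bar x)$ such that $x_j=\bar x+t_jv_j\in\Omega$ and $K\subseteq F(x_j)+Y^+$.

Feasibility gives $B_j\in A^s_G(\bar x)$ and $b_j\to0$ with $-\bar z-t_j(B_jv_j+b_j)\in Z^+$. A cluster point $B$ of $(B_j)$ satisfies $-Bv\in T(Z^+,-\bar z)$. So the second alternative holds for $v$, with some $y\in K$.

Since $y\in F(x_j)+Y^+$, there are $k_j\in K$, $A_j\in A^s_F(\bar x,k_j)$ and $a_j\to0$ with

$$k_j+t_j(A_jv_j+a_j)\le y.$$

Hence $k_j\le y+Ct_je$ for a constant $C>0$, and $k_j\to y$ by (2). Along a subsequence, $A_j\to A\in A^s_F(\bar x,y)$. For every $n\in\widehat{\mathcal N}(y)$,

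$$t_j\langle n,A_jv_j+a_j\rangle\le\langle n,y-k_j\rangle\le o(t_j).$$

Thus $\langle n,Av\rangle\le0$ for all such $n$, a contradiction. ■

**Remark 3** The strong approximations of Gadhi and Ichatouhane (2022) force $F(\bar x)$ and $G(\bar x)$ to be singletons, as one sees by taking $x=\bar x$ in their definition. Then $\widehat{\mathcal N}(y)=\Lambda$, and Theorem 5 gives their Theorem 3 without the compact base assumption.

Suppose next that $X$ is finite dimensional, that (H) holds, and that the same singletons serve as approximations and as strong approximations. Then (10) is necessary by Theorem 3. By Theorem 5, it becomes sufficient when the inequality is strict for all $v\ne0$.

## 6. Conclusion

For problems whose optimal value has a compact front, we showed that the multipliers attached to first-order approximations can be chosen to add up to a normal to that value. This corrects and strengthens the conditions of Gadhi and Ichatouhane (2022). Under the assumptions of Corollary 1, the resulting condition cannot be improved. We have not treated values without a compact front, and we do not know the strongest condition for fronts that are not reduced.
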